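\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}[1]{\mathrm{E}\left[#1\right]}
\renewcommand{\P}[1]{\mathrm{P}\left(#1\right)}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\begin{abstract}
We determine the structure of the identified set in a nonparametric instrumental regression whose regressor has $K$ mass points and whose instrument is independent of the error. Loh (2019) bounded its size by $K!$ when the instrument is binary, shifts the probability of every proper subset of the support, and the error has $K$ moments. We remove all three conditions. The identified set is always a finite union of affine subspaces, whose dimensions $d_i$ satisfy $\sum_i (d_i+1)!\le (K-r)!$. Here $r$ is an observable rank, which is positive unless the outcome and regressor are jointly independent of the instrument. In particular, the identified set either has at most $(K-1)!$ points or contains a line, and we give a necessary and sufficient condition for each case. For every $1\le r<K$ the count $(K-r)!$ is attained, even by a binary instrument that is independent of the regressor. We also characterize local identification and give versions that use finitely many moments.
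\end{abstract}

\title[The Identified Set with an Arbitrary Independent Instrument]{The Identified Set in Instrumental Regression with a Discrete Regressor and an Arbitrary Independent Instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\tableofcontents

\section{Introduction}

This paper asks what the distribution of $(Y,X,W)$ reveals about the function $g$ in
\[
Y=g(X)+U,
\]
where $X$ is an endogenous regressor with $K$ mass points, $U$ is unobserved, and $W$ is an instrument. The usual restriction $\E{U|W}=0$ gives one linear equation for each value of $W$. It cannot identify $g$ when $W$ has fewer than $K$ values; see \cite{NP,FH}. Full independence $U\indep W$ gives infinitely many nonlinear equations, and has been used for identification and estimation in \cite{D,P,CFF,S}.

The closest result is due to Loh \cite[Theorem 3.2 and Corollary 3.3]{L}.\footnote{All comparisons and theorem numbers refer to the arXiv version. We have not consulted the later journal article \cite{L2}.} Suppose that $W$ is binary and changes the probability of every nonempty proper subset of the support of $X$. If the first $K$ moments of $U$ exist and do not depend on $W$, then at most $K!$ functions are compatible with the data and $\E{U}=0$. Loh also constructs examples with two compatible functions, and shows that when the relevance condition fails, \emph{some} distribution of $U$ produces a continuum. Thus the condition cannot be weakened if one looks only at the distribution of $(X,W)$. This does not say what the identified set is for a given distribution of $(Y,X,W)$ that violates the condition. It also leaves out errors with heavy tails.

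In Section \ref{SS:partial} we treat all distributions at once. Theorem \ref{T:main}, our main result, assumes nothing beyond $U\indep W$. It shows that the identified set is a finite union of affine subspaces, with dimensions satisfying
\[
\sum_i (d_i+1)!\le (K-r)!.
\]
The rank $r$ measures how $W$ moves the joint distribution of $(Y,X)$, and can be as large as $K-1$ for a binary instrument. Corollary \ref{C:finite} gives the exact condition for the identified set to be finite. Theorem \ref{T:sharp} shows that the bound is attained for every $K$ and $r$, including when $X\indep W$.

Section \ref{SS:point} turns to local and point identification. The function $g$ is locally identified if and only if there is no nonempty proper subset $J$ of the support with $(U,\one_{X\in J})\indep W$. Section \ref{SS:moments} returns to finitely many moments. There we obtain finiteness and the bound $(K-1)!$ under a hierarchy of relevance conditions, of which Loh's is the most restrictive.

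The main proof uses neither moments nor B\'ezout's theorem. Independence says that translates of $K$ observable signed measures add up to zero. We reduce this to an equation between finite sums of powers, record the cancellation of their leading terms by binary trees, and count the trees with a generating function. Section \ref{SS:discussion} relates the results and the method to earlier work. The proofs are collected in Section \ref{S:proofs}.

\section{Model}

Let $Y$ be real valued and let $X$ have support $[K]\equiv\{1,\dots,K\}$, where $K\ge2$. The instrument $W$ takes values in an arbitrary measurable space. We identify a function $h$ on $[K]$ with the vector $(h_1,\dots,h_K)$, and write $p_k(w)\equiv\P{X=k|W=w}$. A set $J\subset[K]$ is called \emph{proper} if it is neither empty nor all of $[K]$, and $\one_J\in\R^K$ is its indicator. Put
\[
\H\equiv\{h\in\R^K: Y-h(X)\indep W\},\qquad
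\H_0\equiv\{h\in\H:\E{h(X)}=\E{g(X)}\}.
\]
The set $\H$ is invariant under adding constants, and $\H_0$ contains one member of each resulting class. Under the normalization $\E{U}=0$, the set $\H_0$ is exactly the identified set. If $U$ has no mean, any other location normalization gives an identified set in bijection with $\H_0$, with the same contrasts $h_j-h_k$.

The dependence of $(Y,X)$ on $W$ is recorded by the signed measures
\[
\nu_k(A\times B)\equiv\P{Y\in A,X=k,W\in B}-\P{Y\in A,X=k}\P{W\in B},\qquad k\in[K].
\]
For $a\in\R$, define the translate $z^a\nu$ by $(z^a\nu)(A\times B)\equiv\nu((A+a)\times B)$. Then
\begin{equation}\label{E:basic}
h\in\H\iff\sum_{k=1}^K z^{h_k}\nu_k=0.
\end{equation}
The \emph{translation rank} $r$ is the largest size of a set $I\subset[K]$ for which the family $(z^a\nu_k)_{a\in\R,\,k\in I}$ is linearly independent. It depends only on the distribution of the observables. We have $r\le K-1$ whenever $\H$ is nonempty. We have $r=0$ if and only if $(Y,X)\indep W$, by Lemma \ref{L:torsion} below.

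A \emph{flat} is a set of the form
\[
F=h+\operatorname{span}\{\one_{J_1},\dots,\one_{J_b}\},
\]
where $h\in\R^K$ and the nonempty blocks $J_1,\dots,J_b$ partition $[K]$. On a flat, the contrasts within each block are fixed and the level of each block is free. Its dimension is $b$, and its intersection with the hyperplane $\E{h(X)}=\E{g(X)}$ has dimension $b-1$.

For comparison, the relevance condition of \cite{L} is
\begin{equation}\label{E:R}
W\in\{0,1\}\quad\text{and}\quad\sum_{k\in J}\big(p_k(0)-p_k(1)\big)\neq0\ \text{ for every proper }J.\tag{R}
\end{equation}
It is not assumed unless we say so.

\section{Identification}

\subsection{Partial Identification}\label{SS:partial}

The main theorem has a single hypothesis.

\begin{asm}\label{A:indep}
$Y=g(X)+U$ and $U\indep W$.
\end{asm}

\begin{theorem}\label{T:main}
Under Assumption \ref{A:indep}, $\H$ is the union of finitely many flats $F_1,\dots,F_N$ with
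\begin{equation}\label{E:main}
\sum_{i=1}^N(\dim F_i)!\le(K-r)!.
\end{equation}
Hence $\H_0$ is a union of affine subspaces of dimensions $d_i=\dim F_i-1$, and $\sum_i(d_i+1)!\le(K-r)!$.
\end{theorem}

The components of positive dimension have a simple interpretation. Say that $h\in\H$ \emph{splits} if
\[
\big(Y-h(X),\one_{X\in J}\big)\indep W\quad\text{for some proper }J.
\]
In that case the level of $h$ on $J$ can be changed without disturbing independence. No other mechanism can make the identified set infinite.

\begin{corollary}\label{C:finite}
Let Assumption \ref{A:indep} hold.
\begin{enumerate}
\item[(i)] If no element of $\H$ splits, then $r\ge1$ and $|\H_0|\le(K-r)!\le(K-1)!$. Otherwise $\H_0$ contains a line.
\item[(ii)] A point of $\H_0$ is isolated if and only if it does not split. There are at most $(K-r)!$ isolated points, whether or not $\H_0$ is finite.
\item[(iii)] The image of $\H_0$ under any linear functional either has at most $(K-r)!$ elements or equals $\R$.
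\end{enumerate}
\end{corollary}

Condition \eqref{E:R} excludes splitting, because it excludes even $\one_{X\in J}\indep W$. It is far from necessary, as the case $p(0)=p(1)$ of the next theorem shows.

\begin{theorem}\label{T:sharp}
Let $1\le r\le K-1$. Let $p(0),p(1)$ be strictly positive probability vectors that either are equal or satisfy \eqref{E:R}. There is a distribution of $(Y,X,W)$, with $W$ binary and these conditional probabilities for $X$, such that Assumption \ref{A:indep} holds, $\E{U}=0$, the translation rank is $r$, and
\[
|\H_0|=(K-r)!.
\]
The conditional densities of $Y$ given $(X,W)$ can be taken positive and continuous, with all moments finite.
\end{theorem}

\noindent\textbf{Remark}: Equality in \eqref{E:main} also occurs with a single flat. Start from the example with $r+1$ support points and rank $r$, and add $K-r-1$ support points with $\nu_k=0$. Then $\H$ is one flat of dimension $K-r$.

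\subsection{Conditions for Local and Point Identification}\label{SS:point}

We call $g$ \emph{locally identified} if it is an isolated point of $\H_0$.

\begin{corollary}\label{C:point}
Under Assumption \ref{A:indep}, $g$ is locally identified if and only if there is no proper $J$ with $(U,\one_{X\in J})\indep W$. If $r=K-1$, then $g$ is point identified.
\end{corollary}

By Theorem \ref{T:sharp}, point identification is possible for every $K$ with a binary instrument that is independent of $X$. Such an instrument acts only on the dependence between $X$ and $U$.

Ordinary ranks give lower bounds for $r$. For $t\in\R$ define the complex random variables
\[
\xi_k(t)\equiv\E{e^{itY}\one_{X=k}\,|\,W}-\E{e^{itY}\one_{X=k}}.
\]

\begin{lemma}\label{L:rank}
For every $t$ we have $r\ge\dim\operatorname{span}\{\xi_1(t),\dots,\xi_K(t)\}$. In particular, if $p_1(W),\dots,p_K(W)$ span a space of dimension $L$, then $r\ge L-1$.
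\end{lemma}

For example, suppose $W$ has $L$ values and the vectors $p(w)$ are linearly independent. Then the right side of \eqref{E:main} is at most $(K-L+1)!$. At $L=K$ this recovers identification under the classical rank condition.

\subsection{Identification from Finitely Many Moments}\label{SS:moments}

In this subsection we drop Assumption \ref{A:indep}. If $\E{|Y|^M}<\infty$, define for $0\le m\le M$
\[
\Delta_m(J,h)\equiv\E{(Y-h(X))^m\one_{X\in J}\,|\,W}-\E{(Y-h(X))^m\one_{X\in J}},
\]
regarded as an element of $L^1$. The set identified by independence of the first $M$ moments is
\[
\H_0^M\equiv\{h:\E{h(X)}=\E{g(X)}\text{ and }\Delta_m([K],h)=0\text{ for }m\le M\}.
\]

\begin{asm}[Relevance of order $q$]\label{A:q}
For every $h\in\H_0^M$ and every proper $J$, there is $m\in\{0,\dots,q\}$ with $\Delta_m(J,h)\neq0$.
\end{asm}

For a binary instrument and nonempty $\H_0^M$, the case $q=0$ is \eqref{E:R}. The assumption weakens as $q$ grows. For $q\ge1$ the instrument may leave the probability of $J$ unchanged, provided that it moves a low moment of the residual on $J$.

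\begin{theorem}\label{T:moments}
Suppose that $\E{|Y|^M}<\infty$.
\begin{enumerate}
\item[(i)] If Assumption \ref{A:q} holds and $M\ge q+K(K-1)/2$, then $\H_0^M$ is finite.
\item[(ii)] If Assumption \ref{A:q} holds and $M\ge q+K!-1$, then $|\H_0^M|\le(K-1)!$.
\item[(iii)] If \eqref{E:R} holds and $M\ge K-1$, then $|\H_0^M|\le(K-1)!$. In the examples of Theorem \ref{T:sharp} with \eqref{E:R} and $r=1$, this is an equality and $\H_0^{K-2}$ is infinite.
\end{enumerate}
\end{theorem}

The upper bound in (iii) needs only a small change to Loh's Vandermonde argument. We include it to record the optimal count and number of moments under \eqref{E:R}. We do not claim that the thresholds for $M$ in (i) and (ii) are optimal.

\subsection{Discussion, Comparison with Earlier Work}\label{SS:discussion}

The linearized identification condition of \cite{D} and \cite[Assumption 2.1]{CFF} is
\begin{equation}\label{E:lin}
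\E{\delta(X)|U,W}=\E{\delta(X)|U}\ \text{a.s.}\implies\delta\text{ is constant}.
\end{equation}
Loh \cite[\S6.3]{L} suggests that it may not be necessary for local identification. Corollary \ref{C:point} settles this for a discrete regressor: local identification is equivalent to \eqref{E:lin} restricted to \emph{indicator} functions $\delta$.

The restricted condition is strictly weaker. Take $K=3$, $p(0)-p(1)=(\varepsilon,\varepsilon,-2\varepsilon)\neq0$ and $U\indep(X,W)$. Then \eqref{E:lin} fails for $\delta=(1,-1,0)$. By Lemma \ref{L:torsion}, however, \eqref{E:basic} reduces to the formal identity $z^{h_1-g_1}+z^{h_2-g_2}=2z^{h_3-g_3}$. This forces $h-g$ to be constant, so $g$ is point identified.

Equation \eqref{E:basic} is a unit equation in the sense of Diophantine geometry. Solutions that do not split are called nondegenerate there, and the idea of sorting solutions by their vanishing subsums comes from that subject. The bounds of Evertse, Schlickewei and Schmidt \cite{ESS} and of Evertse and Zannier \cite{EZ} cover general multiplicative groups of finite rank, and grow with that rank. Here the unknown ranges over $\R^{K-1}$, which has infinite rank as an abelian group. Even for integer $h$, the bound of \cite{EZ} is at least $\binom K2^{K-1}$.

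Two other ingredients have precedents. Wronskian arguments like the one behind Theorem \ref{T:moments}(i) are standard for unit equations; see \cite{EZ}. The factorization \eqref{E:factor} below is a commutative relative of the identity for bisections of free monoids \cite[Chapter 5]{Lo}.

Our results use the finite support of $X$ and say nothing about continuous regressors.

\section{Appendix: Proofs}\label{S:proofs}

\subsection{Proof of Theorem \ref{T:main}}

Let $\A$ be the ring of finite formal sums $\alpha=\sum_a c_az^a$ with real coefficients and real exponents, where $z^az^{a'}=z^{a+a'}$. For $\alpha\ne0$, let $\deg\alpha$ be the largest exponent with a nonzero coefficient. Call $\alpha$ \emph{positive} or \emph{negative} according to the sign of that coefficient. Leading terms multiply, so $\A$ is an integral domain. Let $\mathbb F$ be its field of fractions.

An $\A$-module $\mathcal M$ is \emph{torsion-free} if $\alpha f=0$ implies $\alpha=0$ or $f=0$. Such a module embeds in the vector space $\mathbb F\otimes_\A\mathcal M$. The \emph{rank} of a family in $\mathcal M$ is the dimension of its span in this space. Equivalently, it is the largest size of a subfamily that is linearly independent over $\A$.

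We deduce the theorem from the following algebraic statement.

\begin{proposition}\label{P:alg}
Let $f_1,\dots,f_K$ be a family of rank $r$ in a torsion-free $\A$-module. Then
\[
S(f)\equiv\Big\{h\in\R^K:\sum_kz^{h_k}f_k=0\Big\}
\]
is a finite, possibly empty, union of flats $F_i$ with $\sum_i(\dim F_i)!\le(K-r)!$.
\end{proposition}

The main step is the case in which the module is $\A$ itself.

\begin{lemma}\label{L:trees}
If $f_1,\dots,f_K$ are nonzero elements of $\A$, then $S(f)$ is a finite union of flats $F_i$ with $\sum_i(\dim F_i)!\le(K-1)!$.
\end{lemma}

\begin{proof}
\emph{Step 1: trees.} We define a finite collection of binary trees recursively. Each tree $\tau$ has a label set $J(\tau)\subset[K]$, a vector $h^\tau\in\R^{J(\tau)}$, and a value
\[
f_\tau\equiv\sum_{k\in J(\tau)}z^{h^\tau_k}f_k .
\]
The tree is called positive, negative or null according as $f_\tau$ is positive, negative or zero.

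Each $k\in[K]$ is a tree, called a leaf, with label set $\{k\}$ and vector $0$. If $\sigma$ is a positive tree and $\tau$ is a negative tree with $J(\sigma)\cap J(\tau)=\emptyset$, then the ordered pair $(\sigma,\tau)$ is a tree with label set $J(\sigma)\cup J(\tau)$ and vector
\[
h_k^{(\sigma,\tau)}\equiv
\begin{cases}
h^\sigma_k-\deg f_\sigma,&k\in J(\sigma),\\
h^\tau_k-\deg f_\tau,&k\in J(\tau).
\end{cases}
\]
There are no other trees.

A \emph{forest} is a set of trees whose label sets partition $[K]$. A forest with $b$ trees determines a flat of dimension $b$, consisting of those $h$ for which $h-h^\tau$ is constant on $J(\tau)$ for each of its trees $\tau$. A forest is \emph{null} if all its trees are null.

\emph{Step 2: $S(f)$ is the union of the flats of the null forests.} These flats clearly lie in $S(f)$. Conversely, let $h\in S(f)$. The flat of the forest of leaves is $\R^K$, so we may choose a forest whose flat contains $h$ and which has as few trees as possible. Write $h=h^\tau+c_\tau$ on $J(\tau)$. Then
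\[
\sum_\tau z^{c_\tau}f_\tau=0.
\]
Suppose that some tree of the forest is not null, and let $c$ be the maximum of $c_\tau+\deg f_\tau$ over its non-null trees. The coefficient of $z^c$ in the sum is zero. Hence the maximum is attained both by a positive tree $\sigma$ and by a negative tree $\tau$. It follows that $h=h^{(\sigma,\tau)}+c$ on $J(\sigma)\cup J(\tau)$. Replacing $\sigma$ and $\tau$ by $(\sigma,\tau)$ contradicts minimality.

\emph{Step 3: a generating function.} Work in the commutative algebra $\R[x_1,\dots,x_K]/(x_1^2,\dots,x_K^2)$, which has the basis $x_J\equiv\prod_{k\in J}x_k$, $J\subset[K]$. Write $\preceq$ for coefficientwise inequality. It is preserved under multiplication by elements $\succeq0$. Every element $T$ without constant term is nilpotent, so $(1-T)^{-1}=\sum_{j\ge0}T^j$.

Let $T_+$, $T_-$ and $T_0$ be the sums of $x_{J(\tau)}$ over all positive, negative and null trees, respectively. Put $x\equiv x_1+\dots+x_K$. The coefficient of $x_{[K]}$ in $T_0^b$ counts each null forest with $b$ trees exactly $b!$ times. It therefore suffices to prove
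\begin{equation}\label{E:goal}
\text{the coefficient of }x_{[K]}\text{ in }(1-T_0)^{-1}\text{ is at most }(K-1)!.
\end{equation}

The product $T_+T_-$ enumerates the trees that are not leaves, because pairs with overlapping label sets contribute zero. No leaf is null. Thus
\[
T_++T_-+T_0=x+T_+T_-,\qquad T_0\preceq T_+T_-.
\]
The first relation can be written
\begin{equation}\label{E:factor}
1-x=(1-T_+)(1-T_-)-T_0.
\end{equation}
Set $Q\equiv(1-T_+)^{-1}(1-T_-)^{-1}$ and $G\equiv(1-x)^{-1}$. By \eqref{E:factor}, $G=Q(1-QT_0)^{-1}$. We have
\[
Q=\sum_{i,j\ge0}T_+^iT_-^j\succeq\sum_{j\ge0}(T_+T_-)^j\succeq(1-T_0)^{-1}.
\]
Since $Q\succeq1$, we also have $(1-QT_0)^{-1}\succeq(1-T_0)^{-1}$. Multiplying these inequalities gives
\begin{equation}\label{E:square}
(1-T_0)^{-2}\preceq G.
\end{equation}

\emph{Step 4: differentiation.} Define a linear map $D$ by $Dx_J=x_J$ if $K\in J$, and $Dx_J=0$ otherwise. Checking on basis elements shows that $D$ satisfies the product rule. Applying it to \eqref{E:factor} gives
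\[
x_K=(1-T_-)\,DT_++(1-T_+)\,DT_-+DT_0.
\]
Multiply this identity by $G$. The first two terms on the right become $\succeq0$, since
\[
(1-T_\mp)G=(1-T_\pm)^{-1}(1-QT_0)^{-1}\succeq0.
\]
Hence $G\,DT_0\preceq x_KG$. Together with \eqref{E:square}, this yields
\[
D\big((1-T_0)^{-1}\big)=(1-T_0)^{-2}\,DT_0\preceq G\,DT_0\preceq x_KG.
\]
The map $D$ does not change the coefficient of $x_{[K]}$. That coefficient in $x_KG$ is the coefficient of $x_1\cdots x_{K-1}$ in $x^{K-1}$, namely $(K-1)!$. This proves \eqref{E:goal}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:alg}]
We use induction on $r$, for all $K$ simultaneously. If $r=0$, every $f_k$ is zero and $S(f)=\R^K$ is one flat of dimension $K$.

Let $r\ge1$. Relabel so that $f_1,\dots,f_r$ is a basis of the $\mathbb F$-span $V$ of the family. Choose a linear map $\lambda:V\to\mathbb F$ with $\lambda(f_1)\neq0$ and $\lambda(f_2)=\dots=\lambda(f_r)=0$. After clearing denominators we may assume that every $\lambda(f_k)$ lies in $\A$. Let
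\[
I\equiv\{k:\lambda(f_k)\neq0\},\qquad m\equiv|I|,\qquad e\equiv K-m-r+1.
\]
Then $e\ge0$, because $2,\dots,r\notin I$. Every $h\in S(f)$ satisfies
\[
\sum_{k\in I}z^{h_k}\lambda(f_k)=0.
\]
If $m=1$ this is impossible and $S(f)$ is empty. If $m\ge2$, Lemma \ref{L:trees} shows that the solutions in $\R^I$ form a union of flats $C_j$, of dimensions $b_j$, with $\sum_jb_j!\le(m-1)!$. In particular $b_j\le m-1$.

Fix $j$. Let $C_j$ have base point $h^*$ and blocks $J_1,\dots,J_{b_j}$. A vector $h$ whose restriction to $I$ lies in $C_j$ has the form $h=h^*+c_i$ on $J_i$. For such a vector, the equation defining $S(f)$ becomes
\[
\sum_{i=1}^{b_j}z^{c_i}\Big(\sum_{k\in J_i}z^{h_k^*}f_k\Big)+\sum_{k\notin I}z^{h_k}f_k=0.
\]
This is an equation of the same type in $b_j+K-m$ unknowns. Its coefficients lie in $\ker\lambda$ and include $f_2,\dots,f_r$, so they have rank $r-1$. By induction, its solution set is a union of flats whose dimensions have factorials summing to at most $(b_j+e)!$. Each of these flats corresponds to a flat of the same dimension in $\R^K$.

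Finally, $(b+e)!/b!$ is nondecreasing in $b$. Therefore
\[
\sum_j(b_j+e)!\le\frac{(m-1+e)!}{(m-1)!}\sum_jb_j!\le(m-1+e)!=(K-r)!.\qedhere
\]
\end{proof}

Translation in the first coordinate makes the finite signed measures on the sample space of $(Y,W)$ into an $\A$-module. For $\alpha=\sum_ac_az^a$, put $\hat\alpha(t)\equiv\sum_ac_ae^{-iat}$. Direct integration gives
\begin{equation}\label{E:mean}
\lim_{T\to\infty}\frac1T\int_0^T|\hat\alpha(t)|^2\,dt=\sum_ac_a^2.
\end{equation}

\begin{lemma}\label{L:torsion}
This module is torsion-free.
\end{lemma}

\begin{proof}
Let $\hat\nu(t,B)\equiv\int e^{ity}\,\nu(dy\times B)$. If $\alpha\nu=0$, then $\hat\alpha(t)\hat\nu(t,B)=0$ for all $t$ and $B$. If $\alpha\ne0$, the analytic function $\hat\alpha$ is not identically zero by \eqref{E:mean}, so its zeros are isolated. By continuity $\hat\nu(\cdot,B)=0$. Thus $\nu$ vanishes on all measurable rectangles, and $\nu=0$.
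\end{proof}

The rank of $\nu_1,\dots,\nu_K$ in this module is the translation rank, and $\H=S(\nu)$ by \eqref{E:basic}. Theorem \ref{T:main} now follows from Proposition \ref{P:alg}. \qed

\subsection{Proofs of the Corollaries and of Lemma \ref{L:rank}}

We first record a fact that holds in any torsion-free $\A$-module. For $h\in S(f)$, $J\subset[K]$ and $c\neq0$,
\begin{equation}\label{E:split}
h+c\one_J\in S(f)\iff(z^c-1)\sum_{k\in J}z^{h_k}f_k=0\iff\sum_{k\in J}z^{h_k}f_k=0.
\end{equation}
In particular, a point on a flat of dimension at least two inside $S(f)$ has a vanishing proper subsum.

\begin{proof}[Proof of Corollaries \ref{C:finite} and \ref{C:point}]
Let $h\in\H_0$. The relation $(Y-h(X),\one_{X\in J})\indep W$ says that the sums of $z^{h_k}\nu_k$ over $J$ and over its complement both vanish. By \eqref{E:basic}, either of these implies the other.

If $h$ splits along $J$, then by \eqref{E:split} the set $\H_0$ contains the line through $h$ with direction $\one_J-\P{X\in J}\one_{[K]}$. If $h$ does not split, then every $F_i$ containing $h$ has dimension one, and so meets $\H_0$ only in $h$. The remaining flats are closed and finite in number, so $h$ is isolated. Since $N\le(K-r)!$, part (ii) of Corollary \ref{C:finite} follows. So does part (i), once we note that $g$ splits when $r=0$. For part (iii), a linear functional on an affine subspace is either constant or onto $\R$.

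The first assertion of Corollary \ref{C:point} is part (ii) applied to $h=g$. If $r=K-1$, then \eqref{E:main} allows only one flat, of dimension one, so $\H_0=\{g\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:rank}]
Suppose that $(\xi_k(t))_{k\in I}$ is linearly independent. Each $\xi_k$ is a continuous map into $L^2$, so $(\xi_k(s))_{k\in I}$ is linearly independent for all $s$ near $t$. We have $\hat\nu_k(s,B)=\E{\xi_k(s)\one_{W\in B}}$. A relation $\sum_{k\in I}\alpha_k\nu_k=0$ with $\alpha_k\in\A$ therefore gives $\sum_{k\in I}\hat\alpha_k(s)\xi_k(s)=0$. Each $\hat\alpha_k$ then vanishes near $t$, so $\alpha_k=0$. Hence $r\ge|I|$.

For the last assertion, $\xi_k(0)=p_k(W)-\E{p_k(W)}$. Centering lowers the dimension of a space of random variables by at most one.
\end{proof}

\subsection{Proof of Theorem \ref{T:sharp}}

As in the proof of \cite[Theorem 3.4]{L}, we first construct signed densities and spread them out enough to write them as differences of subprobability densities. Our signed densities encode the steps of a closed walk on the line, which remains closed when the steps are reordered.

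\emph{Construction.} Let $n\equiv K-r$ and $a\equiv p(0)-p(1)$, and let $\phi_v$ be the $N(0,v)$ density. If \eqref{E:R} holds, put $c\equiv a$ and $\psi_0\equiv\phi_v$. If $a=0$, put $c\equiv(1,\dots,1,1-K)$ and $\psi_0\equiv\phi_v'$. In both cases the entries of $c$ sum to zero and no proper subsum vanishes. Let $\psi_j\equiv\phi'_{v+j}$ for $1\le j\le r-1$, and let $u_k(y)\equiv\one_{y\ge0}-\one_{y\ge c_k}$. Define
\[
\zeta_k(y)\equiv(\psi_0*u_k)(y)+\one_{n<k<K}\,\psi_{k-n}(y-c_k)-\one_{k>n+1}\,\psi_{k-n-1}(y).
\]
Then $\int\zeta_k=a_k$. Each $u_k$ has constant sign and $\|\phi_v'\|_1\to0$, so $\|\zeta_k\|_1\to|a_k|$ as $v\to\infty$. Since $|a_k|<p_k(0)+p_k(1)$, we can fix $v$ such that
\[
\beta_k\equiv\tfrac12\big(p_k(0)+p_k(1)-\|\zeta_k\|_1\big)>0\quad\text{for all }k.
\]
Let $W$ be uniform on $\{0,1\}$, and set
\begin{align*}
\P{Y\in dy,X=k|W=0}&=\big(\zeta_k^+(y)+\beta_k\phi_1(y)\big)\,dy,\\
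\P{Y\in dy,X=k|W=1}&=\big(\zeta_k^-(y)+\beta_k\phi_1(y)\big)\,dy.
\end{align*}
These densities have masses $p_k(0)$ and $p_k(1)$. They are positive and continuous and have all moments. Moreover,
\[
\nu_k(dy\times\{0\})=-\nu_k(dy\times\{1\})=\tfrac14\zeta_k(y)\,dy.
\]

\emph{The rank.} For $\alpha_1,\dots,\alpha_K\in\A$, put
\[
\Lambda_0\equiv\sum_{k=1}^K\alpha_k(z^{-c_k}-1),\qquad
\Lambda_j\equiv\alpha_{n+j}z^{-c_{n+j}}-\alpha_{n+j+1}\quad(1\le j\le r-1).
\]
For $t\ne0$, the Fourier transform of $\sum_k\alpha_k\zeta_k$ is
\[
\hat\Lambda_0(t)\frac{\hat\psi_0(t)}{it}+\sum_{j=1}^{r-1}\hat\Lambda_j(t)\hat\psi_j(t),
\]
where $\hat\psi_j(t)$ is $e^{-(v+j)t^2/2}$ multiplied by $1$ or by $-it$. Suppose that this transform vanishes identically, and let $j$ be the smallest index with $\Lambda_j\neq0$. The $\hat\Lambda$'s are bounded and the later Gaussian factors decay faster, so $\hat\Lambda_j(t)\to0$ as $t\to\infty$. This contradicts \eqref{E:mean}. Consequently
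\begin{equation}\label{E:relations}
\sum_k\alpha_k\nu_k=0\iff\Lambda_0=\dots=\Lambda_{r-1}=0.
\end{equation}
These $r$ linear equations in $\alpha$ are independent over $\mathbb F$: only the first involves $\alpha_1$, and the others form a triangular system. Thus the translation rank is $r$.

\emph{No solution splits.} Suppose that $\sum_{k\in J}z^{h_k}\nu_k=0$. Then $\sum_{k\in J}(z^{h_k-c_k}-z^{h_k})=0$ by \eqref{E:relations}. Applying the $\R$-linear map $z^s\mapsto s$ gives $\sum_{k\in J}c_k=0$, so $J$ is not proper.

\emph{The solutions.} Take any ordering $k_1,\dots,k_K$ of $[K]$ with $k_i=i$ for all $i>n$. There are $n!$ such orderings. Put
\[
s_0\equiv0,\qquad s_i\equiv c_{k_1}+\dots+c_{k_i},\qquad h_{k_i}\equiv-s_{i-1}.
\]
With $\alpha_k=z^{h_k}$ we obtain $\Lambda_0=\sum_{i=1}^K(z^{-s_i}-z^{-s_{i-1}})=0$, because $s_K=0$. Also $\Lambda_j=0$ for $j\ge1$, because $h_{k+1}=h_k-c_k$ for $n<k<K$. Hence $h\in\H$.

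The numbers $s_0,\dots,s_{K-1}$ are distinct, so $h$ determines the ordering. Indeed, $k_1$ is the unique index at which $h$ vanishes, and $k_{i+1}$ is the unique index at which $h$ equals $h_{k_i}-c_{k_i}$. Every one of these vectors has $h_K=c_K$, so no two differ by a constant.

Take $g$ to be one of them, shifted so that $\E{U}=0$. Then Assumption \ref{A:indep} holds and $|\H_0|\ge n!$. Corollary \ref{C:finite}(i) gives the reverse inequality. \qed

\subsection{Proof of Theorem \ref{T:moments}}

We may assume that $\H_0^M$ is nonempty. Let $V\subset L^1$ be the finite-dimensional space spanned by the $\Delta_m(\{k\},0)$, and define elements of the space $V[[t]]$ of formal power series by
\[
\gamma_k(t)\equiv\sum_{m=0}^M\frac{t^m}{m!}\Delta_m(\{k\},0).
\]
The binomial theorem gives
\[
\Gamma_J(h)\equiv\sum_{k\in J}e^{-th_k}\gamma_k(t)=\sum_{m=0}^M\frac{t^m}{m!}\Delta_m(J,h)\pmod{t^{M+1}}.
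\]
Thus $t^{M+1}$ divides $\Gamma_{[K]}(h)$ for every $h\in\H_0^M$. Assumption \ref{A:q} says that $t^{q+1}$ does not divide $\Gamma_J(h)$ for any such $h$ and any proper $J$.

\emph{Part (i).} The set $\H_0^M$ is real algebraic. It is therefore a finite union of points and analytic submanifolds diffeomorphic to open cubes \cite[\S2.9]{BCR}. If it is infinite, it contains a nonconstant analytic arc $s\mapsto h(s)$.

Partition $[K]$ into blocks $J_1,\dots,J_b$, putting $j$ and $k$ together when the functions $h_j'$ and $h_k'$ coincide. Since $\E{h(X)}$ is constant along the arc, $b\ge2$. By analyticity, we can choose $s_0$ at which the derivatives belonging to different blocks take distinct values. Put $\theta_i(s)\equiv h_k(s)-h_k(s_0)$ for $k\in J_i$. For all $s$,
\[
\sum_{i=1}^be^{-t\theta_i(s)}\,\Gamma_{J_i}(h(s_0))=0\pmod{t^{M+1}}.
\]
Differentiate $j$ times in $s$ at $s_0$, for $j=0,\dots,b-1$. This gives
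\[
\sum_{i=1}^bw_{ji}(t)\,\Gamma_{J_i}(h(s_0))=0\pmod{t^{M+1}},
\]
where $w_{ji}$ is a polynomial of degree at most $j$ whose coefficient of $t^j$ is $(-\theta_i'(s_0))^j$.

The coefficient of $t^{b(b-1)/2}$ in $\det(w_{ji})$ is a nonzero Vandermonde determinant. Hence $\det(w_{ji})$ vanishes at $t=0$ to order at most $K(K-1)/2$. Multiplying by the adjugate matrix shows that $\Gamma_{J_1}(h(s_0))$ is divisible by $t^{M+1-K(K-1)/2}$, and so by $t^{q+1}$. This contradicts Assumption \ref{A:q}.

\emph{Part (ii).} We alter the high-order terms of the $\gamma_k$ so that the congruences become exact equations. Choose $h^1,\dots,h^n\in\H_0^M$, with $n\le K$, such that the vectors $(e^{-th^i_k})_{k\in[K]}$ form a basis, over the field of formal Laurent series, of the span of all vectors $(e^{-th_k})_{k\in[K]}$ with $h\in\H_0^M$.

The matrix with these $n$ rows has a nonzero $n\times n$ minor. This minor is a real linear combination of at most $K!$ distinct exponentials $e^{at}$. By the Vandermonde determinant, it vanishes at $t=0$ to order at most $K!-1$. Apply Cramer's rule to the system
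\[
\sum_{k=1}^Ke^{-th_k^i}\eta_k=\Gamma_{[K]}(h^i),\qquad i=1,\dots,n,
\]
setting $\eta_k=0$ outside the columns of the minor. The resulting $\eta_k$ lie in $V[[t]]$ and are divisible by $t^{M+1-(K!-1)}$, hence by $t^{q+1}$.

Put $f_k\equiv\gamma_k-\eta_k$. By the choice of basis, $\sum_ke^{-th_k}f_k=0$ for every $h\in\H_0^M$. No proper subsum vanishes, since the subsum over $J$ agrees with $\Gamma_J(h)$ modulo $t^{q+1}$. In particular $f_1\ne0$.

The map $z^a\mapsto e^{-at}$ embeds $\A$ in the integral domain $\R[[t]]$, so it makes $V[[t]]$ a torsion-free $\A$-module. The family $f$ has rank at least one. By Proposition \ref{P:alg}, $S(f)$ is a union of at most $(K-1)!$ flats, and it contains $\H_0^M$. By \eqref{E:split}, a flat that meets $\H_0^M$ has dimension one. It therefore contains only one vector with $\E{h(X)}=\E{g(X)}$. This proves (ii).

\emph{Part (iii).} We use B\'ezout's theorem in the following form. If the top-degree parts of $K$ polynomials in $K$ variables have no common complex zero except the origin, then the number of complex solutions of the system, counted with multiplicity, is the product of the degrees.

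Let $a\equiv p(0)-p(1)$. The set $\H_0^{K-1}$ is defined by the linear normalization and by one polynomial for each $m=1,\dots,K-1$. Up to a nonzero factor, the top-degree part of the $m$th polynomial is $\sum_ka_kh_k^m$. Let $h\in\mathbb C^K$ be a common zero of all $K$ top-degree parts. Suppose that it takes the distinct values $y_1,\dots,y_b$ on the blocks $J_1,\dots,J_b$. Then
\[
\sum_{i=1}^b\Big(\sum_{k\in J_i}a_k\Big)y_i^m=0\qquad(m=0,\dots,K-1),
\]
where the case $m=0$ holds because $\sum_ka_k=0$. The Vandermonde determinant shows that every inner sum is zero, so $b=1$ by \eqref{E:R}. The top-degree part of the normalization now gives $h=0$. Hence the system has $(K-1)!$ complex solutions, counted with multiplicity, and $|\H_0^M|\le|\H_0^{K-1}|\le(K-1)!$.

In the examples with $r=1$, the set $\H_0\subset\H_0^M$ already contains $(K-1)!$ distinct real solutions. Each therefore has multiplicity one, so the Jacobian of the system is nonsingular there. After the equation for $m=K-1$ is deleted, the implicit function theorem gives a real curve of solutions through each of them. Thus $\H_0^{K-2}$ is infinite. \qed

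\end{document}
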